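# A Sharp Noise Threshold for Similarity-Weighted Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several federated learning schemes favor devices whose updates point along the previous global step. Over the air, this is done through the transmit power, with the aim of countering non-IID data. This paper shows that the rule creates a feedback loop. Its stability is decided by the channel noise level $\nu$ and the top eigenvalue $\lambda_1$ of a weighted covariance of the device gradients. For the usual linear rule, a strongly convex optimum attracts the iterates when $\lambda_1<\nu$, with no heterogeneity floor as the step size shrinks and the dimension grows. When $\lambda_1>\nu$, the iterates stay a constant average distance away. This failure occurs at every stationary point where all device gradients are nonzero, for every smooth monotone rule and almost all rule strengths. A cleaner channel can therefore destroy convergence. Adding a constant to the denominator of the cosine restores it.

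**Index Terms**—Federated edge learning, over-the-air computation, cosine similarity, power control.

## I. Introduction

In federated edge learning, devices train one model under a parameter server (PS) without sharing data. Over-the-air computation (AirComp) lets them transmit simultaneously, so the PS receives a noisy sum weighted by the transmit powers [2]. The powers determine both how much noise enters the model and whose data it follows.

Kou et al. [1] use this freedom in their semi-asynchronous scheme PAOTA. To reduce the damage from non-IID data, they raise the power of a device whose update has a large cosine with the last global step. The same factor appears in the weights of Su and Li [3], and related agreement tests are used in [4]–[6].

It is not clear that such a rule preserves the solution. Bounding the reweighting by its size leaves an error floor proportional to the heterogeneity. The bound in [1] also has a heterogeneity term that does not vanish. Lower bounds are known for other distortions of the average, such as fixed unequal weights [7] and clipping [8]. The closest work is that of Boudou et al. [9], who construct convex instances on which non-affine aggregation loses last-iterate guarantees. To my knowledge, no earlier result determines when the feedback from the previous step causes a floor.

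The contributions are as follows.

- **Convergence below a threshold.** If a loop gain is less than one, the data-dependent weights cause no heterogeneity floor, even for nonconvex losses and stale updates (Theorem 1).
- **Failure above it, instance by instance.** Every supercritical stationary point with nonzero device gradients repels the iterates to a distance independent of the step size. This holds for every smooth monotone rule and almost all strengths (Theorem 2). For the rule of [1], the distance is explicit (Theorem 3).
- **A power ceiling and a repair.** For that rule the two thresholds coincide (Corollary 1), which gives a critical transmit power. A softened cosine removes the ceiling (Corollary 2).

The proofs use several known ideas: two-time-scale tracking [10], the energy of the generalized power method [11], perturbed orbits of gradient-like maps [12], and coupling to escape saddle points [13]. The direction dynamics is a noisy power iteration [14], and its bistability resembles Stoner–Wohlfarth hysteresis [15].

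## II. System Model

### A. FL Problem

There are $K$ device classes with losses $F_k:\mathbb R^d\to\mathbb R$ and base weights $a_k>0$ summing to one. The goal is to minimize
$$F=\sum_{k=1}^K a_kF_k .$$
The base weights match the objective, so any bias found below comes from the similarity factor alone. Write $g_k=-\nabla F_k$ and $\hat g=g/\|g\|$, with $\hat 0=0$.

### B. Periodic Aggregation via AirComp

In round $r$, one device of each class is ready. It has a fixed staleness $s_k\le S$ and holds the update $\eta g_k(w_{r-s_k})$, where $w_r=w_0$ for $r\le0$. After channel inversion, the PS receives the sum of the updates weighted by powers $p_k^r$, plus noise $n\sim\mathcal N(0,\sigma_n^2I)$. It divides by $\sum_kp_k^r$ and adds the result to $w_r$.

For $S=0$ this is the recursion of [1] with one exact gradient step. For $S>0$ it is the variant that transmits updates, as in [16]. Transmission of stale models is considered in Section IV.

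### C. Similarity-Based Power Control

Let $u_r$ be the unit vector along $w_r-w_{r-1}$, with $u_0=0$. The powers are
$$p_k^r=Pa_k\,\phi_k\big(\langle\hat g_k(w_{r-s_k}),u_r\rangle\big),\qquad \phi_k=1+\gamma_k\psi .$$
Here $\psi$ is the *shape* of the rule and $\gamma_k>0$ are its *strengths*. The rule of [1], with mixing parameters $\beta_k\in(0,1)$ held fixed and staleness constant $\Omega$, is the case
$$\psi(t)=t,\qquad \gamma_k=\frac{1-\beta_k}{1-\beta_k+2\beta_k\Omega/(s_k+\Omega)} .$$

With $Z_r=\sum_kp_k^r/P$, the recursion is
$$w_{r+1}=w_r+\frac{\eta}{Z_r}v_{r+1},\qquad v_{r+1}=x_{r+1}+\xi_{r+1},\qquad x_{r+1}=\sum_k\frac{p_k^r}{P}\,g_k(w_{r-s_k}). \tag{1}$$
The noise is i.i.d., with
$$\xi_r\sim\mathcal N\Big(0,\frac{\nu^2}{d}I\Big),\qquad \nu=\frac{\sqrt d\,\sigma_n}{\eta P}. \tag{2}$$

We also allow a *softened cosine*, in which $u_r=v_r/\sqrt{\|v_r\|^2+\tau^2}$. The plain cosine is $\tau=0$. Put $\bar\nu=\sqrt{\nu^2+\tau^2}$ and assume $\bar\nu>0$.

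## III. Convergence Analysis and Power Control

### A. Convergence Analysis

**Assumption 1.** Each $F_k$ is $L$-smooth, and $\Delta=F(w_0)-\inf F<\infty$.

**Assumption 2.** The shape $\psi\in C^1[-1,1]$ is nondecreasing, with $\psi(0)=0$ and $\psi'(0)=1$. All $\phi_k$ are at least $\phi_{\min}>0$.

Put $\bar\psi=\max\psi'$, $\gamma=\bar\psi\max_k\gamma_k$ and $L'=(1+2\gamma)L$. Positive constants $c,C$ depend only on $\phi_{\min}$ and an upper bound on $\gamma$, and may change from line to line. Note that $Z_r\in[\phi_{\min},1+\gamma]$. Define
$$H_w(u)=\sum_ka_k\phi_k\big(\langle\hat g_k(w),u\rangle\big)g_k(w),\qquad M(w)=\sum_ka_k\gamma_k\frac{g_k(w)g_k(w)^T}{\|g_k(w)\|},$$
where terms with $g_k(w)=0$ are omitted. Let $m(w)=\bar\psi\|M(w)\|$.

**Lemma 1.** *For $\|u\|\le1$:*

1. *$H_w(0)=-\nabla F(w)$, and $H_w(u)$ depends only on the projection of $u$ onto $\operatorname{span}\{g_k(w)\}$.*
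2. *The Jacobian of $H_w$ is symmetric and lies between $0$ and $\bar\psi M(w)$.*
3. *The $k$-th summand of $H_w(u)$ is $a_kL'$-Lipschitz in $w$, and the $k$-th summand of $\bar\psi M(w)$ is $2a_k\gamma L$-Lipschitz.*

*Proof.* Part 1 is immediate. The Jacobian is $\sum_ka_k\gamma_k\psi'(\langle\hat g_k,u\rangle)g_kg_k^T/\|g_k\|$, which gives part 2. For $g\ne0$, the derivative of $g\mapsto\phi_k(\langle\hat g,u\rangle)g$ is $\phi_kI+\phi_k'\,\hat gu^T(I-\hat g\hat g^T)$, of norm at most $1+2\gamma$. The derivative of $g\mapsto gg^T/\|g\|$ has norm at most $2$. Both maps are continuous at $0$, so part 3 follows. ∎

**Lemma 2.** *Let $\Pi$ be an orthogonal projection of rank at most $2K$, chosen before $\xi_r$ is drawn. With conditional probability at least $1-3e^{-t}$,*
$$\|\Pi\xi_r\|+\big|\|\Pi^\perp\xi_r\|-\nu\big|\le C\nu\sqrt{(K+t)/d}. \tag{3}$$

*Proof.* Gaussian concentration gives, with this probability, both $\|\Pi\xi_r\|\le\nu(\sqrt{2K}+\sqrt{2t})/\sqrt d$ and $|\|\xi_r\|-\nu|\le\nu(1+\sqrt{2t})/\sqrt d$. Also $|\|\Pi^\perp\xi_r\|-\|\xi_r\||\le\|\Pi\xi_r\|$. ∎

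These lemmas suggest the mechanism. In high dimension the noise is nearly orthogonal to the gradients, so it mainly enlarges the denominator of the cosine. For the linear rule and a frozen model, the signal then evolves approximately by
$$x\mapsto-\nabla F+\frac{Mx}{\sqrt{\nu^2+\|x\|^2}} .$$
At a stationary point, this map has a nonzero fixed point exactly when $\|M\|>\nu$. The model then keeps moving although its gradient is zero.

To make this precise, define the *loop gain*
$$\Gamma=\sup_w\frac{m(w)}{\sqrt{\bar\nu^2+\big(\|\nabla F(w)\|-m(w)\big)_+^2}} . \tag{4}$$

**Theorem 1 (below the threshold).** *Suppose $\Gamma<1$ and $\eta L(S+1)\le c(1-\Gamma)^4$. For $\delta\in(0,1)$, put*
$$\mathcal N=\nu^2\left[\eta L(S+1)+\frac{K+\log(3R/\delta)}{(1-\Gamma)^2\,d}\right].$$
*With probability at least $1-\delta$,*
$$\frac1R\sum_{r<R}\|\nabla F(w_r)\|^2\le C\Big(\frac{\Delta}{\eta R}+\mathcal N\Big). \tag{5}$$
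*If $F$ is $\mu$-strongly convex, then on the same event, for all $r\le R$,*
$$F(w_r)-\inf F\le Ce^{-c\eta\mu r}\Delta+C\mathcal N/\mu. \tag{6}$$
*If the supremum in (4) is taken only over a set $U\ni w_0$, then (6) holds up to and including the first round outside $U$.*

*Proof.* See Appendix A. ∎

For the converse, let $\tau=0$. Let $w^*$ be any point with $\nabla F(w^*)=0$ and $g_k(w^*)\neq0$ for all $k$. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $M(w^*)$, with $\lambda_2=0$ if $d=1$.

**Theorem 2 (above the threshold, any rule).** *For every shape $\psi$, the following holds for all strength vectors $(\gamma_k)$ outside a Lebesgue-null set. If $\lambda_1>\nu$, there are $c_*,C_*>0$ such that, whenever*
$$\eta(S+\log 2d)\le c_*,\qquad d\ge C_*\log(2/\eta),\qquad R\ge C_*/\eta,$$
*the iterates from any $w_0$ satisfy, with probability at least $1-e^{-c_*\eta R}$,*
$$\frac1R\sum_{r<R}\|w_r-w^*\|\ge c_* .$$
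*The null set and the constants depend only on the rule, the $a_k$, $L$, $\nu$ and the Gram matrix of the $g_k(w^*)$. They do not depend on $\eta$, $d$ or $S$.*

*Proof.* See Appendices B and C. ∎

**Theorem 3 (above the threshold, linear rule).** *Let $\psi(t)=t$ and suppose $\theta=1-\max(\lambda_2,\nu)/\lambda_1>0$. Put*
$$\rho=\frac1L\min\Big\{c\,\theta^2\lambda_1,\ \tfrac12\min_k\|g_k(w^*)\|\Big\},\qquad n_0=\frac{\rho}{\eta\lambda_1}.$$
*Assume*
$$n_0\ge C\Big(S+\frac1\theta\log\frac{2d\lambda_1}{\theta\nu}\Big),\qquad d\ge \frac{C\nu^2}{\theta^4\lambda_1^2}\Big(K+\log\frac{n_0}{\theta}\Big).$$
*Then, for any $w_0$ and $R\ge Cn_0/\sqrt\theta$, with probability at least $1-\exp(-cR\sqrt\theta/n_0)$,*
$$\frac1R\sum_{r<R}\|w_r-w^*\|\ge c\sqrt\theta\,\rho .$$

*Proof.* See Appendices B and D. ∎

Theorem 3 needs no exceptional set beyond $\lambda_1=\lambda_2$. Its radius does not shrink as $\nu\to0$, and for small $\nu$ it applies in any dimension.

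The proofs of Theorems 2 and 3 use only that the $g_k$ are Lipschitz and average to zero at $w^*$. They therefore also cover deterministic multi-step local updates, with $w^*$ a fixed point of the unweighted method.

**Corollary 1 (sharp threshold).** *Let $F$ be $\mu$-strongly convex with minimizer $w^*$, and let $g_k(w^*)\ne0$ for all $k$. Let $\tau=0$ and $\bar\psi=1$, as for the linear and tanh rules. Fix the rule, $a_k,\nu,L,\mu,S$ and the Gram matrix. Let $\eta\to0$ and $d,R\to\infty$, with $\eta\log d\to0$, $\eta R\to\infty$ and $\log R=o(d)$. Consider the mean error $R^{-1}\sum_{r<R}\|w_r-w^*\|$.*

1. *If $\lambda_1<\nu$, it tends to zero in probability from every start within a fixed positive distance of $w^*$. It does so from every start at bounded distance if $\sqrt{\lambda_1^2/\nu^2+\chi^2}<1-\chi$, where $\chi=2\gamma L/\mu$.*
2. *If $\lambda_1>\nu$, then for almost all strengths and from every start, it exceeds a positive constant with probability tending to one.*

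*Proof.* Part 2 is Theorem 2.

For part 1, Lemma 1 gives $m(w)\le\lambda_1+2\gamma L\|w-w^*\|$. Hence the supremum in (4) over a small sublevel set $U$ is below one. Taking $\delta=1/R$ gives $\mathcal N\to0$. For small $\Delta$, inequality (6) rules out an exit from $U$ and gives convergence.

For the global claim, put $z=(\|\nabla F\|-m)_+$. Strong convexity gives $m\le\lambda_1+\chi(m+z)$. By Cauchy–Schwarz, $\Gamma\le\sqrt{\lambda_1^2/\nu^2+\chi^2}/(1-\chi)<1$. ∎

### B. Power Control

By (2), the threshold is a ceiling on the total power:
$$P_{\rm crit}=\frac{\sqrt d\,\sigma_n}{\eta\lambda_1}.$$
The noise term in the bound of [1] always improves with more power. Corollary 1 shows that, beyond $P_{\rm crit}$, the similarity factor introduces an error that further power does not remove. Softening the cosine avoids this.

**Corollary 2 (softened cosine).** *Suppose $\sum_ka_k\|\nabla F_k-\nabla F\|\le\zeta$ everywhere, $\gamma\le1/3$ and $\tau\ge\zeta>0$. Then $\Gamma\le1/\sqrt2$, so (5) holds at every power. On a noiseless channel with $\eta=c/(L(S+1))$,*
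$$\frac1R\sum_{r<R}\|\nabla F(w_r)\|^2\le \frac{CL(S+1)\Delta}{R}.$$

*Proof.* With $z$ as above, $m\le\gamma(\zeta+m+z)$. Thus $\Gamma\le\frac{\gamma}{1-\gamma}\sqrt{1+\zeta^2/\bar\nu^2}\le1/\sqrt2$. ∎

## IV. Examples

The examples are analytical. No simulations are reported.

### A. Two Data Clusters

Take two equally weighted classes with $g_\pm(w)=\pm\zeta e-Lw$, where $e$ is a unit vector. Use the rule of [1] with $S=0$ and $\beta_k=1/2$. Then $\gamma_k=1/3$, $\lambda_1=\zeta/3$ and $\lambda_2=0$.

The system is supercritical once $\zeta^2/\nu^2>9$, that is, once one device's update is about 9.5 dB above the aggregated noise. For $\nu\le\zeta/6$, under the conditions of Theorem 3, the average gradient norm is at least a constant times $\zeta$.

### B. Transmission of Stale Models

The recursion of [1] averages the stale models $w_{r-s_k}+\eta g_k(w_{r-s_k})$. It also fails, for every staleness distribution that includes some fresh devices.

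**Proposition 1.** *Let $d=1$, $\sigma_n=0$, $\psi(t)=t$ and $\eta L<1$, with the plain cosine. For each staleness $s$, take two classes with $g_\pm(w)=\pm\zeta-Lw$, base weights $A_s/2$ and strength $\gamma_s<1$. Assume $A_0>0$, and put $\bar\gamma=\sum_sA_s\gamma_s$. From any $w_0\in(-\zeta/L,0)$, stale-model averaging passes the optimum and converges to a point where $|\nabla F|=\bar\gamma\zeta$.*

*Proof.* While the iterates lie in $(-\zeta/L,\zeta/L)$,
$$w_{r+1}=(1-\eta L)\sum_sA_sw_{r-s}+\eta\bar\gamma\zeta u_r .$$
The first increment is $-\eta Lw_0>0$. Subtracting consecutive equations and using $A_0>0$ shows inductively that every increment is positive, so $u_r=1$ for $r\geq1$. The same induction gives $w_r<\bar\gamma\zeta/L$. The increasing sequence converges to the fixed point $\bar\gamma\zeta/L$. ∎

## V. Conclusion

Weighting devices by their agreement with the last global step feeds the gradient covariance back into the update. Channel noise limits the gain of this loop. For the linear rule, the optimum is locally stable when $\lambda_1<\nu$ and generically unstable when $\lambda_1>\nu$. A softened cosine gives the same damping without adding noise to the model.

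The analysis assumes exact local gradients, a fixed class composition and fixed mixing parameters. It leaves open the boundary $\lambda_1=\nu$ and, for general shapes, the range $\lambda_1\le\nu\le\bar\psi\lambda_1$. For stale-model averaging, only the failure in Proposition 1 is proved, not the threshold.

## Appendix A: Proof of Theorem 1

Write $b(w)=-\nabla F(w)$, $b_r=b(w_r)$, $N(x)=x/\sqrt{\bar\nu^2+\|x\|^2}$ and $G_w=H_w\circ N$. We use the inequality
$$\Big\|\frac X{\|X\|}-\frac Y{\|Y\|}\Big\|\le\frac{2\|X-Y\|}{\|X\|}. \tag{7}$$

### A. The Frozen Map

By Lemma 1, $H_w$ is $m(w)$-Lipschitz and maps the unit ball into
$$B_w=\{x:\|x-b(w)\|\le m(w)\}.$$
On $B_w$, the norm of $(x,\bar\nu)$ is at least the denominator in (4), and hence at least $m(w)$. The Jacobian of $N$ has norm at most $1/\|(x,\bar\nu)\|$. Thus $G_w$ is a $\Gamma$-contraction of $B_w$.

Let $x^*(w)$ be its fixed point. Integrating the Jacobian of $H_w$ from $0$ to $N(x^*)$ gives $x^*=b+Ax^*$, with $A$ symmetric and $0\preceq A\preceq\Gamma I$. Therefore
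$$\langle b,x^*\rangle\ge\|b\|^2,\qquad \|x^*\|\le\frac{\|b\|}{1-\Gamma}. \tag{8}$$

Given $w,w'$, put $x'=x^*(w')$ and $\bar x=H_w(N(x'))\in B_w$. Lemma 1 gives $\|\bar x-x'\|\le L'\|w-w'\|$. By (7), $\|G_w(\bar x)-\bar x\|\le2L'\|w-w'\|$. Contraction then yields
$$\|x^*(w)-x^*(w')\|\le\frac{3L'}{1-\Gamma}\|w-w'\|. \tag{9}$$

### B. Tracking

Let $\Pi_r$ project onto the span of all $g_k(w_{r-1})$ and $g_k(w_{r-1-s_k})$. This span contains $x_r$ and $b_{r-1}$. By Lemma 2, with probability at least $1-\delta$, the left side of (3) is at most
$$\omega=C\nu\sqrt{(K+\log(3R/\delta))/d}$$
for all $r\le R$. The rest of the proof is deterministic on this event.

Put
$$E_r=\|x_{r+1}-x^*(w_r)\|,\qquad D_r=\sum_{j=r-S}^r\|w_j-w_{j-1}\|.$$
Fix $r\ge1$, and set $w=w_{r-1}$ and $\bar x=H_w(u_{r-1})\in B_w$. Lemma 1 gives
$$\|x_r-\bar x\|\le L'D_r,\qquad\|x_{r+1}-H_w(u_r)\|\le L'D_r .$$

The vector $\Pi_ru_r$ is the first block of the unit vector along
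$$\Big(x_r+\Pi_r\xi_r,\ \sqrt{\|\Pi_r^\perp\xi_r\|^2+\tau^2}\Big).$$
This pair is within $L'D_r+\omega$ of $(\bar x,\bar\nu)$. Since $H_w(u_r)=H_w(\Pi_ru_r)$, inequality (7) gives
$$\|H_w(u_r)-G_w(\bar x)\|\le2(L'D_r+\omega).$$
Combining these bounds with contraction and (9),
$$E_r\le\Gamma E_{r-1}+\frac{7L'}{1-\Gamma}D_r+2\omega. \tag{10}$$
Because $x_1=b_0$, we have $E_0\le\|b_0\|/(1-\Gamma)$. By (8), also
$$\|v_{r+1}\|\le\frac{\|b_r\|}{1-\Gamma}+E_r+\nu+\omega. \tag{11}$$

### C. Descent

Let $f_r=F(w_r)-\inf F$, and take $\mu=0$ in the nonconvex case. By (8),
$$\langle b_r,v_{r+1}\rangle\ge\|b_r\|^2-\|b_r\|(E_r+\omega).$$
Smoothness, (11), the step-size condition and $\|b_r\|^2\ge2\mu f_r$ give a constant $c_1>0$ with
$$f_{r+1}\le qf_r-c_1\eta\|b_r\|^2+C\eta(E_r^2+\mathcal N),\qquad q=1-c_1\eta\mu. \tag{12}$$

For $n\le R$, define $|y|_q^2=\sum_{r<n}q^{n-1-r}\|y_r\|^2$. A delay of $j$ rounds increases this norm by a factor of at most $q^{-j/2}$. The step-size condition ensures $q^{-(S+1)}\le2$ and $\Gamma q^{-1/2}\le(1+\Gamma)/2$. So (10) and (11) imply
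$$|E|_q\le\frac{C}{1-\Gamma}\left[q^{n/2}E_0+\omega|1|_q+\frac{\eta L(S+1)}{1-\Gamma}\Big(\frac{|b|_q}{1-\Gamma}+|E|_q+(\nu+\omega)|1|_q\Big)\right].$$

Let $\kappa=\eta L(S+1)/(1-\Gamma)^4$, which is small. Absorb the $|E|_q$ term on the right and use $\|b_0\|^2\le2L\Delta$:
$$|E|_q^2\le C\kappa^2|b|_q^2+Cq^n\Delta/\eta+C\mathcal N|1|_q^2 .$$
Iterating (12) and substituting this bound gives
$$f_n+\tfrac12c_1\eta|b|_q^2\le Cq^n\Delta+C\eta\mathcal N\sum_{j<n}q^j .$$
This proves (5) and (6). The bound for $f_n$ used (4) only at $w_0,\dots,w_{n-1}$, which proves the local statement. ∎

## Appendix B: Two Lemmas for the Lower Bounds

Divide the losses, $L$ and $\nu$ by $\lambda_1$, and multiply $\eta$ by $\lambda_1$. The iterates are unchanged, so from now on $\lambda_1=1$.

Let $M=M(w^*)$, with unit top eigenvector $e$. Assume $\theta=1-\max(\lambda_2,\nu)>0$, and put $\epsilon=10^{-4}\theta^2$. Let $B$ be the closed ball of radius $\rho$ about $w^*$, where
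$$L'\rho\le\epsilon,\qquad \|g_k(w^*)\|\ge2L\rho\quad\text{for all }k. \tag{13}$$

Write $x_{r+1}=H^r(u_r)$, where $H^r$ is formed from the gradients $g_k(w_{r-s_k})$. Call a convex subset $\mathcal C$ of the unit ball *admissible* if the Jacobian of $H^r$ is within $\epsilon$ of $M$ on $\mathcal C$ whenever all $w_{r-s_k}\in B$.

Fix an admissible $\mathcal C$. Call round $r$ *undecided* if all $w_{r-s_k}\in B$ and
$$u_r\in\mathcal C,\qquad|\langle u_r,e\rangle|\le\theta/100,\qquad0<\|v_r\|\le1-\theta/3 .$$

**Lemma 3.** *Suppose $\eta\le c\theta\rho$. Given the history before $\xi_r$, rounds $r,\dots,r+n$ are all undecided with probability at most $3(1+\theta/4)^{-n}\sqrt d/\nu$.*

*Proof.* Condition on all randomness except $t=\langle\xi_r,e\rangle$. Take two values $t\neq\tilde t$ for which all these rounds are undecided. For the two runs, put
$$q_j=u_j-\tilde u_j,\qquad Q_j=|\langle q_j,e\rangle|,\qquad Y_j=v_j-\tilde v_j,\qquad W_j=\max_{i\le j}\|w_i-\tilde w_i\| .$$

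Let $\ell_j=(\|v_j\|+\|\tilde v_j\|)/2\le1-\theta/3$. There is an orthogonal decomposition
$$Y_j=\ell_jq_j+\big(\|v_j\|-\|\tilde v_j\|\big)\frac{u_j+\tilde u_j}2 .$$
It gives
$$\ell_j\|q_j\|\le\|Y_j\|,\qquad \ell_jQ_j\ge|\langle Y_j,e\rangle|-\frac{\theta}{100}\|Y_j\| . \tag{14}$$

We prove by induction that
$$\|q_j\|\le2Q_j,\qquad L'W_j\le\epsilon Q_j, \tag{15}$$
and that $Q_j$ grows by a factor $1+\theta/4$ per round.

At $j=r$ we have $Y_r=(t-\tilde t)e$ and $W_r\le C\eta|t-\tilde t|$. Thus (13) and (14) give $Q_r\ge0.99|t-\tilde t|$ and (15).

Assume (15) at $j$. By admissibility and Lemma 1, $Y_{j+1}=Mq_j+h$, where
$$\|h\|\le\epsilon\|q_j\|+L'W_j\le3\epsilon Q_j .$$
The component of $Y_{j+1}$ along $e$ has size at least $(1-3\epsilon)Q_j$. Its orthogonal component has norm at most $(\sqrt3(1-\theta)+3\epsilon)Q_j$. The ratio of the second to the first is at most $\sqrt3(1-\theta/2)$, so
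$$|\langle Y_{j+1},e\rangle|\ge\Big(\frac12+\frac\theta8\Big)\|Y_{j+1}\| .$$
Now (14) gives $\|q_{j+1}\|\le2Q_{j+1}$ and
$$Q_{j+1}\ge\frac{(1-\theta/50)(1-3\epsilon)}{1-\theta/3}\,Q_j\ge(1+\theta/4)Q_j .$$

On $B$ we have $\|g_k\|\ge L\rho$. Hence (7) gives $|Z_j-\tilde Z_j|\le\gamma(\|q_j\|+2W_j/\rho)$. Since $\|v_{j+1}\|\le1$ and $\|Y_{j+1}\|\le3Q_j$, recursion (1) yields
$$W_{j+1}\le(1+C\eta/\rho)W_j+C\eta Q_j .$$
By (13), $L'W_{j+1}\le(1+C\eta/\rho)\epsilon Q_j\le\epsilon Q_{j+1}$. This completes the induction.

Finally $Q_{r+n}\le2$, so $|t-\tilde t|\le3(1+\theta/4)^{-n}$. All such values of $t$ lie in an interval of this length, and the density of $t$ is at most $\sqrt d/\nu$. ∎

**Lemma 4.** *Let $N\ge S+\rho/\eta$. Call a block of $3N$ rounds successful if all its noise vectors have norm at most $2$ and one of its middle $N$ iterates lies outside $B$. Suppose each block succeeds with conditional probability at least $3/4$. Then for $R\ge3N$, with probability at least $1-e^{-cR/N}$,*
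$$\frac1R\sum_{r<R}\|w_r-w^*\|\ge\frac{c\rho^2}{\bar\psi\,\eta N}.$$

*Proof.* Put $h_j=\|w_j-w^*\|$. In a successful block, Lemma 1 gives
$$|h_{j+1}-h_j|\le C\eta\Big(\bar\psi+L'\sum_ka_kh_{j-s_k}\Big).$$
Choose a middle round $r$ with $h_r>\rho$, and let $n=\lfloor c\rho/(\bar\psi\eta)\rfloor$.

Either $h_j\ge\rho/2$ for all $r\le j\le r+n$, or $h$ varies by at least $\rho/2$ over this range. In the second case, summing the display gives $\sum_{j=r-S}^{r+n}h_j\ge c\rho/(\eta L')$. Since $L'\rho\le1$, in both cases the block contributes at least $c\rho^2/(\bar\psi\eta)$ to $\sum_jh_j$.

By the Azuma–Hoeffding inequality, at least half of the $\lfloor R/3N\rfloor$ disjoint blocks succeed with the stated probability. ∎

## Appendix C: Proof of Theorem 2

Write $g_k=g_k(w^*)$, $H=H_{w^*}$ and $V=\operatorname{span}\{g_k\}$. Let $\Pi$ project onto $V$. Constants in this appendix may depend on the data listed in the theorem.

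### A. The Exceptional Strengths

For almost all strengths, $\lambda_1$ is simple and the equation
$$\sqrt{1-\|u\|^2}\,H(u)=\nu u,\qquad u\in V,\ \|u\|<1, \tag{16}$$
has countably many solutions. We prove both facts before applying the rescaling of Appendix B.

The top eigenvalue is convex in $(\gamma_k)$, so it is differentiable almost everywhere. Every unit top eigenvector $e$ gives the subgradient $(a_k\langle g_k,e\rangle^2/\|g_k\|)_k$. At a point of differentiability these subgradients coincide. If the top eigenspace had dimension at least two, then for each $k$ it would contain a unit vector orthogonal to $g_k$. The common subgradient would vanish, contradicting $\lambda_1>0$.

For (16), fix the set $I$ of indices with $\langle g_k,u\rangle=0$. The corresponding $u$ form an open subset of $V_I=V\cap\{g_k:k\in I\}^\perp$. Project (16) onto $V_I$. Its derivatives with respect to $\gamma_k$, for $k\notin I$, are nonzero multiples of the projections of $g_k$ onto $V_I$. These projections span $V_I$.

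The solutions $(u,(\gamma_k))$ of the projected equation therefore form a $K$-dimensional $C^1$ manifold. Apply Sard's theorem to its projection onto the strengths. Almost every fiber is discrete, and hence countable. There are finitely many sets $I$, so the claim follows.

### B. An Energy for the Direction

On the hemisphere $\Sigma=\{(u,t)\in V\times\mathbb R:\|u\|^2+t^2=1,\ t\ge0\}$, consider
$$\mathcal E(u,t)=\nu t+\sum_ka_k\|g_k\|\int_0^{\langle\hat g_k,u\rangle}\phi_k(y)\,dy,\qquad T(u,t)=\frac{(H(u),\nu)}{\|(H(u),\nu)\|}.$$
The function $\mathcal E$ is convex on the unit ball, and $T$ is its normalized gradient. Hence
$$\mathcal E(TU)-\mathcal E(U)\ge\langle\nabla\mathcal E(U),TU-U\rangle>0$$
unless $TU=U$. The fixed points correspond to solutions of (16). They form a compact countable set $X$.

Choose $t_0\le\theta/(100\bar\psi)$ so small that $\mathcal C=\{\|u\|\le1:\|\Pi u\|\le t_0\}$ is admissible for all small $\rho$. This is possible because $\psi'$ is continuous and $\psi'(0)=1$.

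At a fixed point with $\|u\|\ge t_0/2$, equation (16) gives $\langle H(u),u\rangle\ge\nu t_0^2/4$. A compact countable set splits into finitely many disjoint compact pieces of arbitrarily small diameter. Small neighborhoods of such pieces give open sets $O_1,\dots,O_J$ covering $X$, with two properties:

- **(P1)** $T(O_i)$ is at positive distance from $O_j$ for $j\ne i$.
- **(P2)** For each $i$, either $\|u\|\le t_0$ throughout $O_i$, or some unit vector $e_i\in V$ has $\langle H(u),e_i\rangle\ge c_*$ throughout $O_i$.

*Claim.* There are $\epsilon_*>0$ and $J_0<\infty$ with the following property. Any sequence in $\Sigma$ with $\|U_{r+1}-TU_r\|\le\epsilon_*$ has at most $J_0$ terms outside $\bigcup_iO_i$, and never moves directly between different $O_i$.

The second assertion follows from (P1). For the first, let $4\alpha>0$ be a lower bound for $\mathcal E\circ T-\mathcal E$ outside $\bigcup_iO_i$. Cover the countable set $\mathcal E(X)$ by an open set $\mathcal I\subset\mathbb R$ of measure at most $\alpha$. Define
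$$\tilde{\mathcal E}(U)=\operatorname{Leb}\big([\min_\Sigma\mathcal E,\ \mathcal E(U)]\setminus\mathcal I\big).$$
For small $\epsilon_*$, compactness gives three facts:

- A step starting close enough to $X$ keeps $\mathcal E$ within one component of $\mathcal I$, so $\tilde{\mathcal E}$ is unchanged.
- Every other step increases $\mathcal E$, so $\tilde{\mathcal E}$ does not decrease.
- A step starting outside $\bigcup_iO_i$ increases $\mathcal E$ by at least $2\alpha$, and hence $\tilde{\mathcal E}$ by at least $\alpha$.

Since $\tilde{\mathcal E}$ is bounded, the claim follows.

### C. Leaving the Ball

Put $U_r=(\Pi u_r,\|\Pi^\perp u_r\|)$. If all $w_{r-s_k}\in B$ and the left side of (3) for $\xi_{r+1}$ is at most $\omega$, then
$$\big\|(\Pi v_{r+1},\|\Pi^\perp v_{r+1}\|)-(H(\Pi u_r),\nu)\big\|\le2L'\rho+\omega. \tag{17}$$
Fix $\rho$ and $\omega$ so small that (13) holds, $\mathcal C$ is admissible, and the right side of (17) is below $\min\{\nu\epsilon_*/2,\ c_*/2,\ \theta/10\}$. By (7), the claim then applies to $U_r$.

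Take $N=\lceil C_*/\eta\rceil$. By Lemma 2 and the condition on $d$, the noise bound holds throughout a block of $3N$ rounds with probability at least $7/8$. In particular, all noise vectors then have norm at most $2$.

Suppose in addition that the middle $N$ iterates all lie in $B$. Discard the first $S+1$ of them. By the claim, $U_r$ stays in one $O_i$ for at least $N/(4J_0+4)$ consecutive rounds.

If $O_i$ is of the second type in (P2), each of these rounds moves the model by at least $c_*\eta/(2+2\gamma)$ along $e_i$. For large $C_*$ the total exceeds $2\rho$, which is impossible.

If $O_i$ is of the first type, (17) gives $\|v_{r+1}\|\le\nu+\bar\psi t_0+\theta/10\le1-\theta/3$. All rounds of the run except the first are then undecided. By Lemma 3 and a union bound over its starting round, such a run has probability at most $1/8$ when $\eta\log 2d$ is small.

Each block therefore succeeds with probability at least $3/4$. Lemma 4 completes the proof. ∎

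## Appendix D: Proof of Theorem 3

Here $H_{w^*}(u)=Mu$. The choice of $\rho$ gives (13), and Lemma 1 shows that the whole unit ball is admissible. Take $N=\lceil Cn_0/\sqrt\theta\rceil$.

Let $\Pi_r$ project onto the span of all $g_k(w^*)$ and $g_k(w_{r-1-s_k})$. By Lemma 2 and the condition on $d$, the left side of (3) is at most $\epsilon$ throughout a block with probability at least $7/8$. Work on this event, and suppose the middle $N$ iterates all lie in $B$. Put
$$y_r=\langle v_r,e\rangle,\qquad z_r=\|\Pi_rv_r-y_re\|,\qquad\nu_r=\|\Pi_r^\perp\xi_r\| .$$
Then $\|v_r\|^2=y_r^2+z_r^2+\nu_r^2$ and $|\nu_r-\nu|\le\epsilon$. After the first $S+1$ middle rounds,
$$\Big|y_{r+1}-\frac{y_r}{\|v_r\|}\Big|\le2\epsilon,\qquad z_{r+1}\le\frac{(1-\theta)z_r}{\|v_r\|}+2\epsilon. \tag{18}$$

### A. The Transverse Part

Let $z_*=\sqrt{(1-3\theta/4)^2-\nu^2}\ge\sqrt\theta/4$. For $z\ge z_*$ we have $\sqrt{z^2+\nu_r^2}\ge1-7\theta/8$. Since $z/\sqrt{z^2+\nu_r^2}$ is nondecreasing in $z$, (18) gives
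$$z_{r+1}\le(1-\theta/8)\max(z_r,z_*)+2\epsilon\le(1-\theta/16)\max(z_r,z_*).$$
It also gives $z_{r+1}\le2$. After $n_1=\lceil C\theta^{-1}\log(2/\theta)\rceil$ more rounds, $z_r\le z_*$ holds and persists. From then on,
$$\|v_r\|^2\le(1-\theta/2)^2+y_r^2. \tag{19}$$

### B. Locking of the Direction

Suppose $|y_r|\ge y$ for some $y\in[16\epsilon/\theta,\sqrt\theta/2]$. By (18) and (19), $y_{r+1}$ has the sign of $y_r$, and
$$|y_{r+1}|\ge\frac{y}{\sqrt{(1-\theta/2)^2+y^2}}-2\epsilon\ge(1+\theta/8)\,y. \tag{20}$$

By (19), any round with $|\langle u_r,e\rangle|\le\theta/100$ has $\|v_r\|\le1-\theta/3$ and is undecided. Apply Lemma 3 to the next $\lceil C\theta^{-1}\log(2d/\nu)\rceil$ rounds. Outside an event of probability $1/8$, one of them has $|\langle u_r,e\rangle|>\theta/100$.

For that round, (18) gives $|y_{r+1}|\ge\theta/100-2\epsilon\ge16\epsilon/\theta$. By (20), the sign of $y_r$ is fixed from then on. After another $n_1$ rounds, $|y_r|\ge\sqrt\theta/2$.

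### C. Leaving the Ball

Each later round moves the model by at least $\eta\sqrt\theta/4$ in one fixed direction along $e$. It must leave $B$ within $8n_0/\sqrt\theta+1$ rounds. By the condition on $n_0$, all these stages fit into the middle $N$ rounds. This contradicts the assumption that they lie in $B$.

Each block therefore succeeds with probability at least $3/4$. Lemma 4 gives the lower bound $c\rho^2/(\eta N)\ge c\sqrt\theta\,\rho$. ∎
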